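# A Direct Proof of Norm Convergence of Iterative Regularization for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of X. Xu and H.-K. Xu on norm convergence of the regularized projection method for a solvable, monotone, Lipschitz continuous variational inequality in Hilbert space, with a Lipschitz continuous and strongly monotone regularizer. The proof sums one inequality in two ways and never uses the solutions of the regularized problems. It keeps their conditions on the size of the parameters and weakens their condition on the increments to one that every nonincreasing regularization sequence satisfies.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We are concerned with the variational inequality problem (VIP)

$$x^*\in C,\qquad \langle Ax^*,y-x^*\rangle\ge 0,\quad \forall y\in C, \tag{1.1}$$

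whose solution set is denoted by $S$. An operator $F$ is *$\beta$-strongly monotone*, where $\beta>0$, if

$$\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2 \tag{1.2}$$

on its domain, and *monotone* if this holds with $\beta=0$. It is *hemicontinuous* if it is weakly continuous along segments. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,\;y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C. \tag{1.3}$$

We shall need the classical dual form of a VIP, which goes back to Minty [1].

**Lemma 1.1.** *Let $K\subset H$ be closed and convex, and let $F:K\to H$ be monotone and hemicontinuous. For $z\in K$,*

$$\langle Fz,y-z\rangle\ge0\ \ \forall y\in K\quad\Longleftrightarrow\quad\langle Fy,y-z\rangle\ge0\ \ \forall y\in K. \tag{1.4}$$

*The set of such $z$ is closed and convex. It has at most one element if $F$ is strongly monotone.*

*Proof.* Monotonicity gives the forward implication. For the converse, replace $y$ by $z+t(y-z)$, divide by $t$, and let $t\downarrow0$. The right side of (1.4) defines a closed convex set of points $z$. Any two solutions $z,z'$ satisfy $\langle Fz-Fz',z-z'\rangle\le0$, which gives the last assertion. □

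To select a solution of (1.1), one adds to $A$ a small multiple of a strongly monotone operator $B$. Convergence of the regularized solutions goes back to Browder [2]. Methods that take a single step for each value of the regularization parameter were developed by Bakushinskii and Polyak [3], Bruck [4], and Bakushinskii [5]. The main result of Xu and Xu [6, Theorem 3.1] is a norm convergence theorem for such a method.

The standard proof makes the iterates track the regularized solutions $z_n$. One constructs $z_n$ as the fixed point of a contraction, proves that $z_n$ converges, estimates $\|z_n-z_{n-1}\|$, and applies a lemma on recursive inequalities to the tracking error. This is the proof in [6]; for later uses of the regularized solutions in this way see [7, 8]. Chen [8] also estimates the residual $\|Ax_n\|$ directly, for $C=H$, $Bx=x-x_0$, and a specific choice of parameters.

A second line of work applies the dual VIP to averages of the iterates. Bruck [9] obtained weak convergence of averages in this way. For regularized extragradient methods in $\mathbb R^n$, Samadi and Yousefian [10] and Alves, Chen, and Fukuda [11] bound the dual gaps of both $A$ and $B$ at an average. The product weights and the two summations used below are of the kind found in those papers.

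Our purpose is to show that averaging makes the tracking argument unnecessary. The point is to keep the last term of a telescoping sum. That term controls the current iterate, so *weak* convergence of the averages gives *norm* convergence of the iterates. We need no regularized solutions, no fixed point theorem, and no lemma on recursive inequalities.

Section 2 contains a convergence criterion and derives from it the regularization theorem [6, Theorem 2.2]. Section 3 proves the main theorem; it uses the criterion but nothing else from Section 2. Section 4 treats convex minimization.

## 2. Regularization

Let $A$ be monotone, let $B:C\to H$ be strongly monotone, and let both be hemicontinuous. For $\varepsilon>0$, denote by $x_\varepsilon$ the solution of

$$x_\varepsilon\in C,\qquad\langle Ax_\varepsilon+\varepsilon Bx_\varepsilon,\;y-x_\varepsilon\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

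It is well defined because a VIP with a strongly monotone hemicontinuous operator on a nonempty closed convex subset of $H$ has exactly one solution [12]. This existence result plays no part in Section 3.

**Theorem 2.1** (cf. [2, 6]). *Suppose that*

(a) *$A:C\to H$ is monotone and hemicontinuous,*

(b) *$B:C\to H$ is $\beta$-strongly monotone and hemicontinuous,*

(c) *$S\neq\emptyset$.*

*Then the VIP*

$$\xi\in S,\qquad\langle B\xi,y-\xi\rangle\ge0,\quad\forall y\in S \tag{2.2}$$

*has a unique solution $\xi$, and $\|x_\varepsilon-\xi\|\to0$ as $\varepsilon\to0$. If $B=I$, then $\xi$ is the element of $S$ of least norm.*

The following criterion is Browder's cluster point argument, written for two sequences instead of one.

**Lemma 2.2.** *Suppose that* (a) *and* (b) *hold. Let $\{u_n\}\subset C$ be bounded, let $\{v_n\}\subset H$, and suppose that*

$$\liminf_{n\to\infty}\,\langle Ay,y-u_n\rangle\ge0\qquad\text{for each }y\in C, \tag{2.3}$$

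$$\frac\beta2\|v_n-y\|^2\le\langle By,y-u_n\rangle+o(1)\qquad\text{for each }y\in S. \tag{2.4}$$

*Then* (2.2) *has a unique solution $\xi$, and $\|v_n-\xi\|\to0$.*

*Proof.* The bounded sequence $\{u_n\}$ has weak cluster points, all in $C$. Let $u$ be any of them. By (2.3) and Lemma 1.1, $u$ lies in the closed convex set $S$. By (2.4), $\langle By,y-u\rangle\ge0$ for all $y\in S$. Lemma 1.1, applied to $B$ on $S$, shows that $u$ is the unique solution $\xi$ of (2.2). Hence $u_n\to\xi$ weakly. Now take $y=\xi$ in (2.4). □

*Proof of Theorem 2.1.* By (2.1) and the strong monotonicity of $A+\varepsilon B$,

$$\varepsilon\beta\|x_\varepsilon-y\|^2\le\langle Ay+\varepsilon By,\;y-x_\varepsilon\rangle,\qquad y\in C. \tag{2.5}$$

For $y\in S$ the term containing $A$ is nonpositive, so $\beta\|x_\varepsilon-y\|^2\le\langle By,y-x_\varepsilon\rangle$. Thus $(x_\varepsilon)$ is bounded, and (2.4) holds with $u_n=v_n=x_{\varepsilon_n}$ for any positive $\varepsilon_n\to0$. Boundedness and (2.5) give (2.3), so Lemma 2.2 applies. If $B=I$, then (2.2) gives $\|\xi\|^2\le\|\xi\|\|y\|$ for all $y\in S$. □

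*Remark 2.3.* Without assuming (c), boundedness of $(x_\varepsilon)$ as $\varepsilon\to0$ still gives (2.3) through (2.5). Any weak cluster point then lies in $S$, so $S\ne\emptyset$.

## 3. Iterative Method

Given $x_0\in C$ and positive numbers $\gamma_n,\varepsilon_n$, define

$$x_{n+1}=P_C\bigl(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n)\bigr),\qquad n\ge0. \tag{3.1}$$

We write $t^+=\max\{t,0\}$. The next theorem contains [6, Theorem 3.1], as is checked in Remark 3.3.

**Theorem 3.1.** *Suppose that*

(a) *$A:C\to H$ is monotone and $L_1$-Lipschitz continuous,*

(b) *$B:C\to H$ is $\beta$-strongly monotone and $L_2$-Lipschitz continuous,*

(c) *$S\ne\emptyset$,*

*and that the parameters satisfy*

(i) $\gamma_n(L_1+\varepsilon_nL_2)^2\le\beta\varepsilon_n$,

(ii) $\varepsilon_n\to0$,

(iii) $\sum_n\varepsilon_n\gamma_n=\infty$,

(iv) $(\varepsilon_n-\varepsilon_{n-1})^+=o(\varepsilon_n\gamma_n)$.

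*Then* (2.2) *has a unique solution $\xi$, and the sequence* (3.1) *converges to $\xi$ in norm.*

Put $\lambda_n=\beta\varepsilon_n\gamma_n$. The proof rests on the following counterpart of (2.5), a variant of the usual estimate for one projection step.

**Lemma 3.2.** *Under* (a), (b), *and* (i), *for all $y\in C$ and $n\ge0$,*

$$(1+\lambda_n)\|x_{n+1}-y\|^2-\|x_n-y\|^2\le2\gamma_n\langle Ay+\varepsilon_nBy,\;y-x_{n+1}\rangle. \tag{3.2}$$

*Proof.* The operator $F=A+\varepsilon_nB$ is $\beta\varepsilon_n$-strongly monotone and has Lipschitz constant $L=L_1+\varepsilon_nL_2$. Let $d=\|x_{n+1}-x_n\|$ and $r=\|x_{n+1}-y\|$. Using in turn (1.3), Lipschitz continuity, and strong monotonicity, we get

$$\begin{aligned}
d^2+r^2-\|x_n-y\|^2&=2\langle x_n-x_{n+1},\,y-x_{n+1}\rangle\\
&\le2\gamma_n\langle Fx_n,\,y-x_{n+1}\rangle\\
&\le2\gamma_n\langle Fx_{n+1},\,y-x_{n+1}\rangle+2\gamma_nLdr\\
&\le2\gamma_n\langle Fy,\,y-x_{n+1}\rangle-2\lambda_nr^2+2\gamma_nLdr.
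\end{aligned}$$

By (i), $2\gamma_nLdr\le d^2+\gamma_n^2L^2r^2\le d^2+\lambda_nr^2$, and (3.2) follows. □

*Proof of Theorem 3.1.* For $y\in S$, the term containing $A$ in (3.2) is nonpositive. Hence, whenever $\|x_{n+1}-y\|>\|x_n-y\|$, inequality (3.2) forces $\|x_{n+1}-y\|\le2\|By\|/\beta$. So $\{x_n\}$ is bounded.

Set $p_0=1$, $w_k=\lambda_kp_k$, and $p_{k+1}=p_k+w_k$. For $n\ge1$ let

$$W_n=\sum_{k<n}w_k=p_n-1,\qquad u_n=\frac1{W_n}\sum_{k<n}w_kx_{k+1}.$$

Then $\{u_n\}$ is a bounded sequence in $C$, and $W_n\ge\sum_{k<n}\lambda_k\to\infty$ by (iii). By Lemma 2.2, it is enough to verify (2.3) and (2.4) with $v_n=x_n$.

Fix $y\in C$ and put $E_k=\frac\beta2p_k\|x_k-y\|^2$. Multiplying (3.2), at index $k$, by $\frac\beta2\varepsilon_kp_k$ gives

$$\varepsilon_k(E_{k+1}-E_k)\le w_k\langle Ay+\varepsilon_kBy,\;y-x_{k+1}\rangle. \tag{3.3}$$

If $y\in S$, drop the term containing $A$, cancel $\varepsilon_k$, and sum over $k<n$. Since $p_n\ge W_n$, we obtain

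$$\frac\beta2\|x_n-y\|^2\le\frac{E_n}{W_n}\le\langle By,y-u_n\rangle+\frac{E_0}{W_n}.$$

This is (2.4).

For arbitrary $y\in C$, add $(\varepsilon_k-\varepsilon_{k-1})E_k$ to both sides of (3.3), with $\varepsilon_{-1}=\varepsilon_0$:

$$\begin{aligned}
\varepsilon_kE_{k+1}-\varepsilon_{k-1}E_k\le{}& w_k\langle Ay,y-x_{k+1}\rangle\\
&+\varepsilon_kw_k\langle By,y-x_{k+1}\rangle+(\varepsilon_k-\varepsilon_{k-1})^+E_k.
\end{aligned} \tag{3.4}$$

Since $\{x_k\}$ is bounded and $E_k=O(p_k)$, the last two terms are $o(w_k)$ by (ii) and (iv), respectively. As $W_n\to\infty$, their sum over $k<n$ is $o(W_n)$. The left side telescopes, and $E_n\ge0$, so

$$-\varepsilon_0E_0\le W_n\langle Ay,y-u_n\rangle+o(W_n).$$

Dividing by $W_n$ gives (2.3). □

*Remark 3.3.* In [6, Theorem 3.1] the parameters lie in $(0,1)$ and satisfy (ii), (iii), and

$$\gamma_n<\frac{\beta\varepsilon_n}{(L_1+\varepsilon_nL_2)^2+\varepsilon_n^2/4},\qquad
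\frac{|\gamma_n-\gamma_{n-1}|+|\varepsilon_n\gamma_n-\varepsilon_{n-1}\gamma_{n-1}|}{(\varepsilon_n\gamma_n)^2}\to0. \tag{3.5}$$

The first condition implies (i). The second implies (iv), because

$$\gamma_n|\varepsilon_n-\varepsilon_{n-1}|\le|\varepsilon_n\gamma_n-\varepsilon_{n-1}\gamma_{n-1}|+\varepsilon_{n-1}|\gamma_n-\gamma_{n-1}|=o(\varepsilon_n^2\gamma_n^2).$$

That theorem is therefore proved in full.

*Remark 3.4.* Condition (iv) places no restriction on the increments of $\{\gamma_n\}$, and it holds whenever $\{\varepsilon_n\}$ is nonincreasing. For instance, if $0<a\le\beta/(L_1+L_2)^2$, then

$$\varepsilon_n=(n+1)^{-s},\qquad\gamma_n=a(n+1)^{-t}$$

satisfy (i)–(iv) for $0<s\le t$ and $s+t\le1$, whereas (3.5) requires $2s+t<1$.

One may also replace (iv) by $\sum_n(\varepsilon_n-\varepsilon_{n-1})^+<\infty$. Indeed, dominated convergence then gives $\sum_{k<n}(\varepsilon_k-\varepsilon_{k-1})^+p_k/p_n\to0$, so the last term of (3.4) again sums to $o(W_n)$. This is a discrete analogue of the bounded variation condition of Cominetti, Peypouquet, and Sorin [13] for the continuous-time flow with $B=I$.

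## 4. Application

Let $\varphi:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz continuous gradient. For the problem

$$\min_{x\in C}\varphi(x), \tag{4.1}$$

we recover [6, Theorem 4.1] under the weaker parameter conditions.

**Theorem 4.1.** *Let $\varphi$ be as above.*

(a) *The minimizer $x_\varepsilon$ of $\varphi+\frac\varepsilon2\|\cdot\|^2$ over $C$ stays bounded as $\varepsilon\to0$ exactly when* (4.1) *is solvable. It then converges in norm to the solution of least norm.*

(b) *Suppose that* (4.1) *is solvable and that the positive numbers $\gamma_n,\varepsilon_n$ satisfy $\gamma_n(L+\varepsilon_n)^2\le\varepsilon_n$ and conditions* (ii)–(iv) *of Theorem 3.1. Then, for every $x_0\in C$, the iterates*

$$x_{n+1}=P_C\bigl(x_n-\gamma_n(\nabla\varphi(x_n)+\varepsilon_nx_n)\bigr)$$

*converge in norm to the solution of* (4.1) *of least norm.*

*Proof.* The operator $A=\nabla\varphi$ is monotone. With $B=I$, the first-order optimality conditions for (4.1) and for the regularized minimization are (1.1) and (2.1). Part (a) follows from Theorem 2.1 and Remark 2.3, and part (b) from Theorem 3.1 with $\beta=L_2=1$. □
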